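# Sharp Dominance Conditions for Bayesian Age Category Reconciliation

Claude

*Autonomous unpublished manuscript*

## Abstract

Child mortality studies often combine $N$ deaths recorded in fine age categories with $N'$ deaths recorded only in broad groups. Under the Kullback-Leibler (KL) loss, the combined Dirichlet Bayes estimator was known to dominate the one that ignores the grouped data if each group has prior mass at least 2 and one sample size exceeds an unspecified bound. We determine the critical prior mass $a^*$, which lies between $0.15$ and $0.16$, and give a finite-sample condition. If the prior has total mass $T$ and each group has mass at least $a>a^*$, dominance holds once $\sqrt{N(N+N')}\ge\{1+C/(a-a^*)\}T$, where $C$ is an absolute constant. The threshold $a^*$, the leading constant 1 and the order of the correction are all optimal. For $a\ge2$, the factor $1+3/a$ suffices. We also give a criterion for individual priors and prove dominance for sources whose age groups overlap.

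## 1 Introduction

Sources of under-five mortality data seldom report age in the same way. A registration system may separate the first week of life from the rest of the first month, while a survey gives only their total. Fan, Liu, Perin and McCormick [1] reconcile such sources by treating the coarser counts as partially classified multinomial data. A practitioner then needs to know whether using these counts lowers the risk, whatever the true age distribution may be.

The closest results are the following. Hamura [2] considered the Jeffreys prior with equally sized groups of at least four cells. He proved dominance for fixed $N$ and large $N'$, and for fixed $N'$ and large $N$. Theorem 4 of [1] states both conclusions for Dirichlet priors giving each group mass at least 2. Both proofs use convexity and symmetry to find a least favorable parameter, a step that as written needs equal group masses. Neither gives a sufficient sample size or covers overlapping groups.

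In related work, Sheena [3] used asymptotic expansions to show that an aggregated survey can increase the risk of maximum likelihood. Shang [4] determined the KL risk of add-constant estimators up to constant factors, which does not determine the sign of a risk difference at comparable sample sizes. Sellke and Yin [5] proved monotonicity in the sample size for maximum likelihood in Gaussian and gamma models. Our contributions are as follows:

- We give one explicit inequality in $N$ and $N'$ that implies dominance. It contains both parts of the theorem of [1] and applies to the Jeffreys and uniform priors with any partition. Lower bounds show that its form is optimal.
- We replace the prior mass 2 by the exact threshold $a^*$. When $N'/N$ is large, no condition on the prior is needed.
- We extend both large-sample conclusions to several sources with non-nested age groups.

## 2 Method

### 2.1 Problem Statement

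Let $\Theta$ be the set of positive probability vectors on $S=\{1,\dots,k\}$. Let $A_0,\dots,A_m$, with $m\ge1$, partition $S$ into nonempty groups. A set used as a subscript denotes summation over that set, and $\tau_j=\theta_{A_j}$. We observe independent vectors
$$X\sim\mathrm{Multi}(N,\theta),\qquad Y\sim\mathrm{Multi}(N',(\tau_j)_{j=0}^m),\qquad N,N'\ge1 .$$
The prior is Dirichlet with parameter $\alpha\in(0,\infty)^k$. Its group masses are $a_j=\alpha_{A_j}$ and its total mass is $T=\alpha_S$.

Under the loss $L(p,\theta)=\sum_i\theta_i\log(\theta_i/p_i)$, Bayes estimators are posterior means. Without and with $Y$ they are, for $i\in A_j$ [1, Lemma 1],
$$\tilde\theta_i=\frac{X_i+\alpha_i}{N+T},\qquad \hat\theta_i=\frac{X_i+\alpha_i}{X_{A_j}+a_j}\cdot\frac{X_{A_j}+Y_j+a_j}{N+N'+T}.$$
Write
$$\Delta_\theta(N,N')=\mathbb E_\theta L(\hat\theta,\theta)-\mathbb E_\theta L(\tilde\theta,\theta),\qquad G=\sqrt{N(N+N')}.$$
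Whenever we assert that $\hat\theta$ dominates $\tilde\theta$, we prove $\Delta_\theta<0$ for every $\theta\in\Theta$. Whenever we assert that dominance fails, we find a $\theta$ with $\Delta_\theta>0$.

### 2.2 Risk Decomposition with Disjoint Partial Classifications

Consider one group, with probability $\tau\in(0,1)$ and prior mass $a$. Let $Z_n\sim\mathrm{Bin}(n,\tau)$, $\mu_n=n\tau+a$, $\varphi(z)=z-1-\log z$ and $g(y)=\log(1+1/y)$. Define the bias and variance terms
$$B_n=\varphi\Big(\frac{\mu_n}{(n+T)\tau}\Big),\qquad V_n=\mathbb E\log\frac{\mu_n}{Z_n+a}.$$
Both are nonnegative. A second subscript $j$ indicates that $(\tau,a)=(\tau_j,a_j)$.

**Lemma 1.** *Let $R_n=\sum_j\tau_j(B_{n,j}+V_{n,j})$. Then $\Delta_\theta(N,N')=R_{N+N'}-R_N$, and*
$$-\Delta_\theta(n,1)=\sum_j\tau_j^2\,\mathbb E g(Z_{n,j}+a_j)-g(n+T).\tag{1}$$
*For each group and $n<n'$,*
$$B_n-B_{n'}=\int_{n\tau}^{n'\tau}\frac{(a-T\tau)^2}{(x+a)(x+T\tau)^2}\,dx\ge0.\tag{2}$$

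Proofs are collected in the supplementary material. Identity (1) appears in [1, 2], and the bias-variance split is classical (see [4, Remark 1]). The variance term is not monotone in $n$. Our main tool is a rescaling that makes it monotone.

**Lemma 2.** *The sequence $(\mu_n+2)^2V_n/n$, $n\ge1$, is strictly decreasing. Moreover,*
$$V_n\ge\frac{n\tau(1-\tau)}{2\mu_n(\mu_n+1)},\qquad\text{and}\qquad V_n\le\frac{n\tau}{2(\mu_n-1)^2}\ \text{ if }a\ge1 .$$

Rare groups are governed by a Poisson limit, as in the minimax analysis of add-constant rules [6, 7]. With $P_\lambda\sim\mathrm{Poisson}(\lambda)$, define
$$h_a(\lambda)=a-\lambda+\lambda^2\,\mathbb E g(P_\lambda+a),\qquad c(a)=\inf_{\lambda\ge0}h_a(\lambda).$$

**Lemma 3.**

(i) *We have $c(a)\le\min(a,\frac12)$. Also $c(a)\ge\frac18+\frac13(a-\frac12)$ on $[\frac12,\frac32]$, and $c(a)=\frac12$ for $a\ge\frac32$.*

(ii) *The function $c$ has a unique zero $a^*$, and $0.15<a^*<0.16$. It is negative below $a^*$ and positive above it. For an absolute constant $\kappa>0$, $c(a)\ge\kappa(a-a^*)$ on $[a^*,2]$.*

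### 2.3 Decision-theoretic Conditions for Age Reconciliation

Set
$$\gamma(a)=\begin{cases}(a+2)/c(a),&a^*<a<2,\\ 1+3/a,&a\ge2.\end{cases}$$
To state optimality, let $\gamma^*(a)$ be the infimum of the numbers $\gamma$ such that $G\ge\gamma T$ implies dominance for every $k$, every partition and every prior with $\min_ja_j\ge a$.

**Theorem 4.**

(i) *If $\min_ja_j>a^*$, then $\hat\theta$ dominates $\tilde\theta$ whenever*
$$\sqrt{N(N+N')}\ \ge\ \max(T,3)\,\max_j\gamma(a_j).$$

(ii) *If $\max_ja_j\le T/2$, dominance fails whenever $\sqrt{N(N+N')}\le T$.*

(iii) *For $a\le a^*$ we have $\gamma^*(a)=\infty$. There are absolute constants $C_1,C_2>0$ such that, for every $a>a^*$,*
$$1+\frac{C_1}{a-a^*}\le\gamma^*(a)\le1+\frac{C_2}{a-a^*}.$$

Under the hypothesis $a=\min_ja_j\ge2$ of [1], the condition in (i) is $G\ge(1+3/a)T$. In particular, $N\ge5T/2$ suffices for every $N'$. By Lemma 3, $\gamma(a)\le20$ for $a\ge\frac12$ and $\gamma(a)\le11$ for $a\ge1$. Hence, for any partition, $G\ge10\max(k,6)$ suffices under the Jeffreys prior and $G\ge11\max(k,3)$ under the uniform prior. Part (ii) gives a quantitative form of the failures noted in [2, Remark 2.1].

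For a given prior, groups of large mass can compensate for groups of small mass. The balance is measured by
$$\Gamma=\sum_jc(a_j)-\max_jc(a_j).$$

**Theorem 5.** *Fix any partition and any Dirichlet prior.*

(i) *There is $K$ such that $\hat\theta$ dominates $\tilde\theta$ whenever $N'\ge KN$.*

(ii) *If $\Gamma>0$, dominance holds for all but finitely many pairs $(N,N')$.*

(iii) *If $\Gamma<0$, there is $\varepsilon>0$ such that dominance fails whenever $1\le N'\le\varepsilon N$.*

### 2.4 Dominance with Overlapping Partial Classifications

Now suppose that there are finitely many independent aggregated sources. Source $s$ has its own partition $\mathcal P_s$ of $S$ into at least two groups. It reports $Y^{(s)}\sim\mathrm{Multi}(N_s',(\theta_A)_{A\in\mathcal P_s})$, where $N_s'\ge1$. Groups from different sources may overlap. Let $N'=\sum_sN_s'$, and let $\hat\theta$ be the mean of the posterior density proportional to
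$$\prod_i\theta_i^{X_i+\alpha_i-1}\prod_s\prod_{A\in\mathcal P_s}\theta_A^{Y_A^{(s)}}.$$
Such posteriors are studied in [8] and are the target of the Gibbs sampler in [1]. Let $\Delta_\theta$ again be the risk difference, and let $\Gamma_s$ be the value of $\Gamma$ for $\mathcal P_s$.

**Theorem 6.** *Fix the partitions and any Dirichlet prior.*

(i) *Suppose that every group consists of consecutive indices, as age groups do. For each $N$ there is $K$ such that $\hat\theta$ dominates $\tilde\theta$ whenever $\min_sN_s'\ge K\log^3(N'+1)$.*

(ii) *For arbitrary partitions and fixed $N_s'$, uniformly in $\theta\in\Theta$ as $N\to\infty$,*
$$-N^2\Delta_\theta=\sum_sN_s'\Big\{\sum_{A\in\mathcal P_s}h_{\alpha_A}(N\theta_A)-\frac12\Big\}+o(1).$$
*Dominance therefore holds for all large $N$ if $\sum_sN_s'\Gamma_s>0$, and in particular if every group has prior mass above $a^*$.*

## 3 Examples

Table 1 evaluates the bounds of Theorem 4 for several designs.

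| Classification | $\alpha_i$ | Dominance fails | Dominance holds |
|---|---|---|---|
| 3 cells, groups of sizes 1 and 2 | $1/2$ | – | $G\ge60$ |
| 9 cells, groups of sizes 4 and 5 | $1/2$ | – | $G\ge11.25$ |
| 6 ages in 3 pairs | $1$ | $G\le6$ | $G\ge15$ |
| 48 cause-by-age cells in 24 pairs | $1$ | $G\le48$ | $G\ge120$ |
| 6 ages in 3 pairs | $50$ | $G\le300$ | $G\ge309$ |

Table 1: Consequences of Theorem 4. A dash means that part (ii) does not apply.

The first two rows are the disjoint designs simulated in [1], where $G>70$ throughout. The occasional reversals reported there for the first design are thus not a property of the exact risks.

To see the threshold at work, spread a prior of total mass one evenly over the groups. Since $1/7<a^*<1/6$, dominance holds for all but finitely many $(N,N')$ if there are at most six groups. With seven or more groups it fails whenever $N'/N$ is small enough, however large the samples are.

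## 4 Discussion

Whether aggregated data help uniformly depends mainly on how the geometric mean of $N$ and $N+N'$ compares with the total prior mass. Standard noninformative priors impose no requirement on the number of cells in a group. A restriction appears only when some group mass is at most $a^*$.

Three questions remain. The factor $\gamma(a)$ has the right order, but we have not optimized its numerical value. Theorem 5 does not decide the case $\Gamma=0$ when $N'/N$ is small. Finally, our results for overlapping groups are asymptotic, and an analogue of Theorem 4 for them would be useful.

## References

1. S. Fan, L. Liu, J. Perin and T. H. McCormick. Bayesian age category reconciliation for age- and cause-specific under-five mortality estimates. arXiv:2302.11058, 2023.
2. Y. Hamura. Bayesian estimation of multinomial cell probabilities incorporating information from aggregated observations. arXiv:2205.03851, 2022 (the version cited here). Published in *Japanese Journal of Statistics and Data Science*, doi:10.1007/s42081-023-00224-z.
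3. Y. Sheena. Asymptotic efficiency of M.L.E. using prior survey in multinomial distributions. arXiv:1904.06826, 2019.
4. Z. Shang. Instance-specific sharp convergence rate of the add-$\lambda$ estimator via feature space decomposition. arXiv:2611.01828, 2026.
5. M. Sellke and S. Yin. On learning-curve monotonicity for maximum likelihood estimators. arXiv:2512.10220, 2025.
6. R. E. Krichevskiy. Laplace's law of succession and universal encoding. *IEEE Transactions on Information Theory*, 44:296–303, 1998.
7. D. Braess and T. Sauer. Bernstein polynomials and learning theory. *Journal of Approximation Theory*, 128:187–206, 2004.
8. J. M. Dickey, J.-M. Jiang and J. B. Kadane. Bayesian methods for censored categorical data. *Journal of the American Statistical Association*, 82:773–781, 1987.

# Supplementary Material

We use the elementary inequalities
$$\frac1{y+1/2}\le g(y)\le\frac1{\sqrt{y(y+1)}},\qquad \mathbb E\frac1{(Z_n+1)\cdots(Z_n+p)}\le(n\tau)^{-p}.\tag{3}$$
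The first two compare the logarithmic mean with the arithmetic and geometric means. The last follows by shifting the index in the binomial sum.

### S.1 Proof of Lemma 1

By definition,
$$\tau(B_n+V_n)=\tau\,\mathbb E\log\frac{(n+T)\tau}{Z_n+a}+\frac{a-T\tau}{n+T}.\tag{4}$$
The last term sums to zero over the groups. For $i\in A_j$,
$$\frac{\tilde\theta_i}{\hat\theta_i}=\frac{X_{A_j}+a_j}{N+T}\cdot\frac{N+N'+T}{X_{A_j}+Y_j+a_j},$$
and $X_{A_j}+Y_j\sim\mathrm{Bin}(N+N',\tau_j)$. Hence $\Delta_\theta=R_{N+N'}-R_N$.

Identity (1) follows from $\mathbb E\log(Z_{n+1}+a)-\mathbb E\log(Z_n+a)=\tau\,\mathbb Eg(Z_n+a)$. Differentiating $\varphi((x+a)/(x+T\tau))$ in $x$ gives (2). ∎

### S.2 Proof of Lemma 2

Write
$$\log\frac{\mu_n}{Z_n+a}=-\int_0^1\frac{Z_n-n\tau}{\mu_n+s(Z_n-n\tau)}\,ds .$$
The standard binomial Stein identity $\mathbb E[(Z_n-n\tau)f(Z_n)]=n\tau(1-\tau)\mathbb E[f(Z_{n-1}+1)-f(Z_{n-1})]$ gives
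$$V_n=n\tau(1-\tau)\int_0^1sJ_n(s)\,ds,\qquad J_n(s)=\mathbb E\frac1{y_n(y_n+s)},\tag{5}$$
where $y_n=a+(1-s)n\tau+sZ_{n-1}$. Note that $\mathbb Ey_n\le\mu_n$.

*Monotonicity.* Fix $s\in(0,1)$. Condition on $y_n=y$, and put $y'=y+(1-s)\tau$ and $\nu=y+2$. Then $y_{n+1}$ equals $y'+s$ with probability $\tau$ and $y'$ otherwise, so
$$\mathbb E\Big[\frac1{y_{n+1}(y_{n+1}+s)}\Bigm|y_n=y\Big]=\frac1{y'(y'+s)}\Big(1-\frac{2s\tau}{y'+2s}\Big).$$
Since $y+s\le\nu$ and $y'+2s\le\nu+\tau$,
$$\frac{y(y+s)}{y'(y'+s)}\le\Big(\frac\nu{\nu+(1-s)\tau}\Big)^2,\qquad 1-\frac{2s\tau}{y'+2s}<\Big(1-\frac{s\tau}{\nu+\tau}\Big)^2 .$$
The conditional expectation is therefore less than $f(y)/\{y(y+s)\}$, where $f(y)=\{(y+2)/(y+2+\tau)\}^2$.

On $y>0$, the function $f$ is increasing and concave, while $1/\{y(y+s)\}$ is decreasing. Chebyshev's covariance inequality and Jensen's inequality give
$$J_{n+1}<J_n\,\mathbb Ef(y_n)\le J_nf(\mu_n)=J_n\Big(\frac{\mu_n+2}{\mu_{n+1}+2}\Big)^2 .$$
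Together with (5), this proves the first claim.

*Bounds.* Jensen's inequality gives $J_n\ge1/\{\mu_n(\mu_n+1)\}$, which is the lower bound. If $a\ge1$, then $q=\{a+(1-s)n\tau\}/s\ge1$. Using $(1-v)^\tau\le1-\tau v$,
$$s^2J_n=\int_0^1v(1-v)^{q-1}(1-\tau v)^{n-1}dv\le\int_0^{1/\tau}v(1-\tau v)^{n-1+(q-1)/\tau}dv\le\frac1{(n\tau+q-1)^2}.$$
Thus $J_n\le(\mu_n-s)^{-2}\le(\mu_n-1)^{-2}$, and (5) gives the upper bound. ∎

### S.3 Proof of Lemma 3

Define $\psi_a(0)=a$, $\psi_a(1)=a-1$ and
$$\psi_a(z)=a-z+z(z-1)g(z-2+a),\qquad z\ge2.$$
Then $h_a(\lambda)=\mathbb E\psi_a(P_\lambda)$. By (3),
$$\psi_a(z)\ge\frac12+\frac{(a-\frac12)(a-\frac32)}{z+a-\frac32},\qquad z\ge2,\tag{6}$$
and the two sides differ by $O(1/z)$. So $\psi_a$ is bounded, $h_a$ is continuous, and both tend to $\frac12$ at infinity.

**Part (i).** This limit and $h_a(0)=a$ give $c(a)\le\min(a,\frac12)$. For $a\ge\frac32$ we have $\psi_a\ge\frac12$, so $c(a)=\frac12$.

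Let $a=\frac12+t$ with $0\le t<1$, and put $\eta=t(1-t)/(1+t)$ and $v=(1-t)/(1+t)$. By (6), $\psi_a(z)\ge\frac12-\eta$ for $z\ge2$. Hence
$$h_a(\lambda)\ge\tfrac12-\eta-e^{-\lambda}(v\lambda+v-1).$$
The maximum of $e^{-\lambda}(v\lambda+v-1)$ is $ve^{-1/v}\le v^2/e\le3v^2/8$. Therefore
$$c(a)\ge\frac18+\frac{t(\frac12+t^2)}{(1+t)^2}\ge\frac18+\frac t3 .$$

**Part (ii).** Let $0<a\le\frac12$, so that $\psi_a(z)\ge\frac12$ for $z\ge2$. Substituting $\lambda=au/(1-a)$ gives
$$e^\lambda h_a(\lambda)=a\{1-u+\Sigma_a(u)\},\qquad\Sigma_a(u)=\sum_{z\ge2}\omega_z(a)\frac{u^z}{z!},\qquad\omega_z(a)=\frac{a^{z-1}\psi_a(z)}{(1-a)^z}.$$
We claim that $\partial_a\log\omega_z\ge2a$. We have
$$-\partial_a\psi_a(z)=\frac{z(z-1)}{(z-2+a)(z-1+a)}-1.$$
For $z\ge3$ this is at most 2, so $\partial_a\log\omega_z\ge2/a+3-4\ge3$. For $z=2$, (6) reads $\psi_a(2)\ge(2-3a+2a^2)/(1+2a)$, so
$$\partial_a\log\omega_2\ge\frac{1+a}{a(1-a)}-\frac{(1-a)(2+a)(1+2a)}{a(1+a)(2-3a+2a^2)}=\frac{4a}{(1-a^2)(2-3a+2a^2)}\ge2a .$$
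This proves the claim.

Suppose now that $c(a)\ge0$ and $a<a'\le\frac12$, and put $q=e^{a^2-a'^2}$. For every $u\ge0$ we have $u-1\le\Sigma_a(u)\le q\Sigma_{a'}(u)$. It follows that $h_{a'}(\lambda)\ge\frac12(1-q)\mathbb P(P_\lambda\ge2)$. Also $h_{a'}(\lambda)\ge a-\lambda$. Thus
$$c(a')\ge\tfrac12\min\big\{a,\ (1-e^{a^2-a'^2})\,\mathbb P(P_{a/2}\ge2)\big\}>0.\tag{7}$$

We next check two values. At $a=0.15$, use $g(0.15)<2.037$, $g(1.15)<0.626$ and $g(y)<0.382$ for $y\ge2.15$. These give $\mathbb Eg(P_{0.35}+0.15)<1.61$, so $h_{0.15}(0.35)<-0.2+0.1225\times1.61<0$.

At $a=0.16$, we have $\psi_a(2)>2.12$ and $\psi_a(3)>0.84$. Since $\lambda^3\ge0.8\lambda^2-0.16\lambda$,
$$e^\lambda h_{0.16}(\lambda)\ge0.16-0.84\lambda+1.06\lambda^2+0.14\lambda^3\ge0.16-0.8624\lambda+1.172\lambda^2 .$$
The quadratic has negative discriminant. As $h_{0.16}\to\frac12$ at infinity, $c(0.16)>0$.

Put $a^*=\inf\{a:c(a)\ge0\}$. By (7) and part (i), $a^*\in[0.15,0.16]$, $c<0$ below $a^*$, and $c>0$ above it. Continuity of $h_a(\lambda)$ in $a$ gives $c(a^*)\ge0$. Since $\partial_ah_a\le1$, we have $c(a^*)\le c(a)+a^*-a$ for $a<a^*$, so $c(a^*)=0$. In particular, $a^*$ is neither endpoint. Finally, (7) at $a=a^*$ and part (i) give the linear lower bound. ∎

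### S.4 Proof of Theorem 4

**Part (i).** We show that $B_n+V_n$ is strictly smaller at $n=N+N'$ than at $n=N$ in every group. Fix a group and put $b=a+2$. For any $1\le n<n'$, Lemma 2 gives
$$V_{n'}-V_n<\frac{V_{n'}}{n'\tau}\cdot\frac{(n'-n)\tau\,(b^2-nn'\tau^2)}{(n\tau+b)^2}.\tag{8}$$
If $G\tau\ge b$, then (8) and (2) finish the proof. Assume from now on that $G\tau<b$.

*Case $a\ge2$.* Put $x=b-G\tau>0$ and $\delta=a-T\tau$. The hypothesis gives $T\le Ga/(a+3)$, so
$$\delta\ge\frac{a(1+x)}{a+3}\ge\frac25(1+x),\qquad 2\delta^2\ge\frac{32}{25}x.\tag{9}$$
Let $\mu=\mu_N$, $\mu'=\mu_{N+N'}$ and $\bar\mu=G\tau+a$. Then $\mu\le\bar\mu\le\mu'$ and $\mu+\mu'\ge2\bar\mu$. By (8) and the upper bound of Lemma 2,
$$V_{N+N'}-V_N<\frac{(\mu'-\mu)\,x\,(\bar\mu+2)}{2(\mu'-1)^2(\mu+2)^2}.$$
We have $B_n=\varphi(\mu_n/(\mu_n-\delta))$, and $\varphi'$ is concave. The trapezoidal rule therefore gives
$$B_N-B_{N+N'}\ge\frac{\delta^2(\mu'-\mu)(\mu+\mu')}{2\mu\mu'(\mu-\delta)(\mu'-\delta)}.$$
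By (9), the fall in bias exceeds the rise in variance provided that
$$Q:=\frac{\bar\mu}{\bar\mu+2}\cdot\frac{(\mu+2)^2}{\mu(\mu-\delta)}\cdot\frac{(\mu'-1)^2}{\mu'(\mu'-\delta)}\ge\frac{25}{32}.$$
The middle factor is at least $(1+2/\bar\mu)^2$. If $\delta\ge1$, the last factor is at least $1-1/\bar\mu$. Then $Q\ge(1+2/\bar\mu)(1-1/\bar\mu)\ge1$, since $\bar\mu\ge2$. If $\delta<1$, then $x<\frac32$ by (9), so $\bar\mu=2a+2-x>4$. In that case
$$Q\ge(1+2/\bar\mu)(1-1/\bar\mu)^2\ge1-3/\bar\mu^2>\tfrac{26}{32}.$$

*Case $a^*<a<2$.* The hypothesis and $G\tau<b$ give $\max(T,3)\,\tau<c(a)\le\min(a,\frac12)$. The term $V_n$ does not involve $T$, and the integral (2) decreases in $T$ while $T\tau<a$. We may therefore replace $T$ by $\max(T,3)$. Thus $T\ge3$, $T\tau<c(a)$ and $\tau<\frac16$.

We show that $r_n=\tau(B_n+V_n)$ decreases strictly at every step $n\ge1$. If $n\tau\ge b$, this follows from (8) and (2). Otherwise $n\tau<4$. Put $\ell=\sqrt{(n+T)(n+T+1)}$ and $\Lambda=\ell\tau$. Then
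$$-n\log(1-\tau)\le n\tau+\frac{n\tau^2}{2(1-\tau)}\le(n+3)\tau\le\Lambda .$$
A Bernoulli$(\tau)$ variable is stochastically smaller than a Poisson variable with mean $-\log(1-\tau)$. Hence $Z_n$ is stochastically smaller than $P_\Lambda$. By (4),
$$r_n-r_{n+1}=\tau^2\,\mathbb Eg(Z_n+a)-\tau g(n+T)+\frac{a-T\tau}{\ell^2}.$$
Since $g$ is decreasing and $g(n+T)\le1/\ell$, we conclude that
$$\ell^2(r_n-r_{n+1})\ge h_a(\Lambda)-T\tau\ge c(a)-T\tau>0 .$$

**Part (ii).** Take $\theta=\alpha/T$. In every group, $B_n=0$, $\mu_n=(n+T)\tau$ and $\tau\le\frac12$. Let $\chi(u)=\log\mathbb Ee^{-u(Z_1-\tau)}$. Frullani's integral gives
$$V_n=\int_0^\infty\frac{e^{-t}}t\big\{e^{n\chi(t/\mu_n)}-1\big\}\,dt .$$
We have $\chi''(u)=p(1-p)$, where $p=\tau e^{-u}/(1-\tau+\tau e^{-u})$ decreases from $\tau\le\frac12$. Hence $H(u)=\chi(u)/u^2=\int_0^1(1-s)\chi''(su)\,ds$ is positive and strictly decreasing for $u>0$. Now
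$$n\chi(t/\mu_n)=\frac{t^2}{\tau^2}\cdot\frac n{(n+T)^2}\cdot H(t/\mu_n).$$
As $n$ changes from $N$ to $N+N'$, the last factor increases strictly. The middle factor does not decrease, because $N(N+N')\le T^2$. So $V_{N+N'}>V_N$ in every group, and $\Delta_\theta>0$.

**Part (iii).** For $a\ge2$, part (i) gives $\gamma^*(a)\le1+3/a$. For $a^*<a<2$ we have $T>0.3$, so $\max(T,3)\le10T$. Part (i) and Lemma 3 then give $\gamma^*(a)\le40/\{\kappa(a-a^*)\}$. This proves the upper bound. The lower bound uses two examples, each with a fixed $\gamma>0$ and $G\ge\gamma T$.

First take $d$ groups, each of mass $a$ and probability $1/d$, with $N=1$ and $N+N'=\lceil\gamma^2a^2d^2\rceil$. The bias terms vanish. As $d\to\infty$, (3) and Lemma 2 give
$$dR_1=d\log\Big(1+\frac1{ad}\Big)-g(a)\to\frac1a-g(a)\le\frac1{a(2a+1)},\qquad\liminf dR_{N+N'}\ge\frac1{2\gamma^2a^2}.$$
Dominance thus fails for large $d$ if $\gamma^2<1+1/(2a)$. Hence
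$$\gamma^*(a)\ge\sqrt{1+1/(2a)}.\tag{10}$$

Second, let $a\ge a^*$. The infimum $c(a^*)=0$ is attained at some $\lambda\in(0,\infty)$, and $h_a(\lambda)\le a-a^*$. Take $N'=1$ and $T=N/\gamma$, with two groups of masses $a$ and $T-a$ and probabilities $\lambda/N$ and $1-\lambda/N$. For $Z\sim\mathrm{Bin}(N,\lambda/N)$, Taylor's theorem gives
$$\mathbb Eg(N+T-Z-a)=g(N+T)+\frac{\lambda+a}{(N+T)^2}+O(N^{-3}).$$
Substituting in (1) and using the Poisson limit of $Z$, we obtain
$$-N^2\Delta_\theta(N,1)\to h_a(\lambda)+\frac{\lambda-(2\gamma+1)a}{(1+\gamma)^2}.$$
For $\gamma\ge\lambda/a^*$, the limit is at most $a-a^*-a/(1+\gamma)$. This is negative when $\gamma(a-a^*)<a^*$.

Thus $\gamma^*(a^*)=\infty$, and the same holds for smaller $a$ because $\gamma^*$ is nonincreasing. Also $\gamma^*(a)\ge a^*/(a-a^*)$ for $a$ in a right neighborhood of $a^*$. This gives the lower bound near $a^*$, and (10) gives it elsewhere. ∎

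### S.5 Proof of Theorem 5

**Part (i).** It suffices to bound $nR_n$ above and below by positive constants, uniformly in $n\ge1$ and $\theta$. For the upper bound we adapt the usual argument for Laplace's rule, using
$$\frac1{z+a}\le\frac1{z+1}+\frac2{a(z+1)(z+2)}.$$
By (4), Jensen's inequality and (3),
$$R_n\le\log\Big\{(n+T)\sum_j\tau_j^2\,\mathbb E\frac1{Z_{n,j}+a_j}\Big\}\le\frac{T+2\sum_ja_j^{-1}}n .$$

For the lower bound, choose a group with $\tau\le\frac12$. If $(n+T)\tau\le a/2$, then $z=\mu_n/\{(n+T)\tau\}\ge2$, so $\varphi(z)\ge z\varphi(2)/2$. This gives $\tau B_n\ge a\varphi(2)/\{2(n+T)\}$. Otherwise $n\tau\ge a/(2+2T)$. Lemma 2 then gives $n\tau V_n\ge(n\tau)^2/\{4\mu_n(\mu_n+1)\}$, which is bounded away from zero.

**Parts (ii) and (iii).** Shifting the binomial index in (1) gives
$$-(n+1)(n+2)\Delta_\theta(n,1)=\sum_j\mathbb E\psi_{a_j}(Z_{n+2,j})-\psi_T(n+2).$$
We have $\mathbb E\psi_a(Z_{n+2})-h_a(n\tau)\to0$ uniformly in $\tau$. To see this, pass to a subsequence along which $n\tau$ converges in $[0,\infty]$. For a finite limit, use Poisson convergence and the boundedness of $\psi_a$. For an infinite limit, both terms tend to $\frac12$. Therefore
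$$-n^2\Delta_\theta(n,1)=\sum_jh_{a_j}(n\tau_j)-\tfrac12+o(1)\quad\text{uniformly in }\theta.\tag{11}$$
Some $\tau_j$ is at least $1/(m+1)$, and its term tends to $\frac12$. So the right side of (11) is at least $\Gamma-o(1)$.

If $\Gamma>0$, then $\Delta_\theta(n,1)<0$ for all $\theta$ and all $n$ from some $N_0$ on. Summing over $n$ gives dominance for $N\ge N_0$ and every $N'$. By part (i), only finitely many pairs remain.

If $\Gamma<0$, label the groups so that $c(a_0)$ is largest. Choose $\lambda_j>0$ with $\sum_{j\ge1}h_{a_j}(\lambda_j)<0$. By continuity, there is $\varepsilon>0$ such that $\sum_{j\ge1}h_{a_j}(t\lambda_j)$ stays below a negative constant for $t\in[1,1+\varepsilon]$. Take $\tau_j=\lambda_j/N$ for $j\ge1$. For large $N$, (11) gives $\Delta_\theta(n,1)>0$ throughout $N\le n\le(1+\varepsilon)N$. Summing gives $\Delta_\theta(N,N')>0$ for $N'\le\varepsilon N$. Finally, decrease $\varepsilon$ so that $\varepsilon N\ge1$ forces $N$ to be large enough. ∎

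### S.6 Proof of Theorem 6

**Part (i).** Constants here may depend on $N$, the prior and the partitions. Let $\mathcal P$ be the common refinement of the partitions, with $d$ groups, and now write $\tau=(\theta_A)_{A\in\mathcal P}$. The aggregated likelihood depends only on $\tau$. Given $X$, the vector $\tau$ has a Dirichlet posterior $\Pi$ and is independent of the within-group proportions. Hence
$$\Delta_\theta=\mathbb EL(\hat\tau,\tau)-R_N,$$
where $\hat\tau$ is the full posterior mean and $R_N$ refers to $\mathcal P$. By S.5, $\inf_\theta R_N>0$. With $\ell=\log(N'+1)$ and $n=\min_sN_s'$, it remains to show that $\mathbb EL(\hat\tau,\tau)=O(\sqrt{\ell^3/n})$ uniformly in $\theta$. We use a standard prior mass argument.

For a probability vector $t$ on $\mathcal P$, let $t^{(s)}$ be its aggregation to $\mathcal P_s$, and put
$$\Phi(t)=\sum_sN_s'\,L(t^{(s)},Y^{(s)}/N_s').$$
The full posterior $\Pi'$ is proportional to $e^{-\Phi}\Pi$. Convexity of $\Phi$ and nonnegativity of the KL divergence of $\Pi'$ from $\Pi$ give
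$$\Phi(\hat\tau)\le\int\Phi\,d\Pi'\le-\log\int e^{-\Phi}d\Pi .$$
Let $\epsilon=1/(N'+1)$. Consider the points $t=(1-\epsilon)\tau+\epsilon q$, where $q$ is a probability vector with all entries at least $1/(2d)$. At these points $\Phi(t)\le\Phi(\tau)+1$. They fill a set of volume a constant times $\epsilon^{d-1}$, on which the density of $\Pi$ is at least a constant times $\epsilon^{N+T}$. Thus $\Phi(\hat\tau)\le\Phi(\tau)+O(\ell)$.

Bounding KL divergence by $\chi^2$ divergence gives $\mathbb E\Phi(\tau)\le\sum_s(|\mathcal P_s|-1)$. By Pinsker's inequality and the triangle inequality, $\mathbb E\|\hat\tau^{(s)}-\tau^{(s)}\|_1=O(\sqrt{\ell/n})$. Since the groups are intervals, each cumulative sum of $\tau$ is a cumulative sum of some $\tau^{(s)}$. Hence $\mathbb E\|\hat\tau-\tau\|_1=O(\sqrt{\ell/n})$.

Averaging over completions of the aggregated data shows that $\hat\tau_A\ge\alpha_A/(N+N'+T)$. Since $x\log x\le(x-1)(1+\log x)$ for $x\ge1$, we get $L(\hat\tau,\tau)\le O(\ell)\|\hat\tau-\tau\|_1$. The required bound follows.

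**Part (ii).** Put $r=N'$. The case $r=1$ is (11), so let $r\ge2$. Constants may depend on $r$, the prior and the partitions.

Let $C_1,\dots,C_r$ be the groups reported for the individual aggregated observations. Let $C_0=\{i\}$, where $i$ is an independent draw from $\theta$. Put $w_A=X_A+\alpha_A$, with $w_\emptyset=0$, and $W=N+T$. For nonempty $D,I\subseteq\{0,\dots,r\}$, define
$$\xi_D=\frac{w_{\cap_{l\in D}C_l}}{\prod_{l\in D}w_{C_l}},\qquad F_I=\sum_\pi\prod_{D\in\pi}(|D|-1)!\,\xi_D,$$
where $\pi$ runs over the set partitions of $I$. Represent $\vartheta\sim\mathrm{Dir}(X+\alpha)$ as a normalized vector of independent gamma variables. The moment-cumulant formula then gives
$$\mathbb E_\vartheta\prod_{l\in I}\vartheta_{C_l}=\frac{F_I\prod_{l\in I}w_{C_l}}{W(W+1)\cdots(W+|I|-1)}.$$
The estimator $\hat\theta_i$ is the ratio of these moments for $I=\{0,\dots,r\}$ and $I=\{1,\dots,r\}$. Therefore
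$$-\Delta_\theta=\mathbb E\log\frac{F_{\{0,\dots,r\}}}{F_{\{1,\dots,r\}}}-\log\Big(1+\frac rW\Big).\tag{12}$$

*Expansion of $\log F_I$.* The variables $v_l=1/w_{C_l}$ are bounded by $1/\min_i\alpha_i$. Let $v_{(1)}\ge v_{(2)}\ge v_{(3)}$ be the three largest, and let $\epsilon$ be their product. We have $\xi_D\le\prod_{l\in D}v_l/\max_{l\in D}v_l$. Consequently:

- every pair has $\xi_D\le v_{(2)}$, and all pairs but at most one have $\xi_D\le v_{(3)}$;
- every triple has $\xi_D\le v_{(2)}v_{(3)}$;
- every larger set has $\xi_D=O(\epsilon)$.

For a triple $D$, put $U_D=2\xi_D-\sum\xi_P\xi_{P'}$, summing over the three choices of two distinct pairs $P,P'\subset D$. Expanding the products gives
$$F_I=\prod_{P\subseteq I,\,|P|=2}(1+\xi_P)+\sum_{D\subseteq I,\,|D|=3}U_D+O(\epsilon).$$
Both $F_I$ and the product lie in $[1,1+O(v_{(2)})]$, and $U_D=O(v_{(2)}v_{(3)})$. By the mean value theorem, $\log F_I=\sum_P\log(1+\xi_P)+\sum_DU_D+O(\epsilon)$. Hence
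$$\log\frac{F_{\{0,\dots,r\}}}{F_{\{1,\dots,r\}}}=\sum_{l=1}^r\log(1+\xi_{0l})+\sum_{1\le l<l'\le r}U_{0ll'}+O(\epsilon).\tag{13}$$

*Expectations.* By (3), each moment of $\zeta_A=N\theta_A/w_A$ is bounded uniformly in $N$ and $\theta$. Given $X$, the $v_l$ are independent with means $N^{-1}\sum_A\zeta_A$, where $A$ runs over the possible values of $C_l$. Since $\epsilon$ is at most the sum of all products of three distinct $v_l$, we have $\mathbb E\epsilon=O(N^{-3})$.

Next, $\xi_{0ll'}=\xi_{0l}\xi_{0l'}$ because $C_0$ is a singleton. With $A$ and $A'$ running over the possible values of $C_l$ and $C_{l'}$,
$$N^2\mathbb E\xi_{0ll'}=\sum_{A,A'}\theta_{A\cap A'}\mathbb E[\zeta_A\zeta_{A'}],\qquad N^2\mathbb E[\xi_{0l}\xi_{ll'}]=\sum_{A,A'}\mathbb E\Big[\frac{w_{A\cap A'}}N\zeta_A^2\zeta_{A'}\Big].$$
Both sums tend to 1 uniformly in $\theta$. To see this, let $\theta$ converge to a point $\theta^\infty$ of the closed simplex along a subsequence. Then $w_{A\cap A'}/N\to\theta^\infty_{A\cap A'}$ in $L^2$. If this limit is positive, $\zeta_A$ and $\zeta_{A'}$ tend to 1 in probability. By the moment bounds, each summand tends to $\theta^\infty_{A\cap A'}$ whether or not that limit is positive, and these limits sum to 1.

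The same holds with $l$ and $l'$ exchanged, so $N^2\mathbb EU_{0ll'}\to-1$ uniformly. Also
$$\log(1+r/W)=r\,g(W)-\binom r2N^{-2}+O(N^{-3}).$$
The terms $\binom r2N^{-2}$ therefore cancel when (13) is substituted into (12), leaving
$$-\Delta_\theta=\sum_{l=1}^r\big\{\mathbb E\log(1+\xi_{0l})-g(W)\big\}+o(N^{-2}).$$
Each summand is the right side of (1), with $n=N$, for the partition used by observation $l$. Applying (11) gives the stated expansion. As in S.5, its right side is at least $\sum_sN_s'\Gamma_s-o(1)$, which proves the dominance claim. ∎
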